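# A Sharp Threshold for Efficient Reinforcement Learning with a Linearly Decomposed Optimal Q-Function

Claude

*Autonomous unpublished manuscript*

## Abstract

When an action is composed of $D$ sub-actions, the Q-function is often modeled as a sum of one term per sub-action. We ask when this decomposition can be exploited by an efficient algorithm. We consider tabular state spaces, a generative model, and sub-actions with $k$ levels, and we assume that the optimal Q-function is exactly additive. The answer depends on a Gaussian width $w$ that measures how strongly the action influences the next state. Let $\lambda=1+c_kw/2$, where $c_k$ depends only on $k$ and $c_2=\sqrt{\pi/2}$. For a discount factor with $\gamma\lambda<1$, we find a near-optimal policy in time polynomial in $D$, $k$, the number of states, the inverse accuracy and $1/(1-\gamma\lambda)$. For all fixed $k$, $w$ and rational $\gamma$ with $\gamma\lambda>1$, no polynomial-time algorithm exists unless $\mathsf{NP}=\mathsf{RP}$. With a finite horizon $H$, our method uses $\lambda^{2H}$ samples and operations up to polynomial factors. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm running in $2^{O(H)}$ times polynomial time achieves a smaller base in its sample complexity. Without a time limit, polynomially many samples suffice at every width.

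## 1 Introduction

Many decisions are combinations of smaller ones, such as the doses of several drugs. A reinforcement learning (RL) method that treats each combination separately faces exponentially many actions. Tang et al. [1] studied the remedy of writing
$$Q(s,\boldsymbol a)=\sum_{d=1}^D q_d(s,a_d).\tag{1}$$
They gave conditions, based on state abstractions, under which (1) has zero bias. They also showed that zero bias is possible when all of those conditions fail.

Their analysis concerns whether $Q^*$ lies in the class (1). It leaves open whether a practical procedure can then find a good policy. As they note, exhaustive search can do so, while Q-learning-style methods rely on the stronger property of Bellman completeness. General results do not settle the matter. The known sample-efficient method for this level of realizability is not computationally efficient [2]. The efficient planners of [3] need every policy's Q-function to be realizable. The hardness results of [4, 5] use specially designed features on exponentially many states.

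In this work, we locate the boundary between tractable and intractable problems, including its constant, for tabular MDPs with an additive $Q^*$ and a generative model. The boundary is expressed through a number $\lambda\ge1$, computed from the influence of actions on transitions.

First, we give a polynomial-time algorithm for $\gamma\lambda<1$. The condition does not involve $D$, whereas fitted Q-iteration can diverge at any fixed $\gamma$ and $\lambda>1$ once $D$ is large. Second, we show that the condition cannot be relaxed by any constant unless $\mathsf{NP}=\mathsf{RP}$. Third, under the same complexity assumption, we show that $\lambda^2$ is the exact per-step growth rate of the sample complexity of efficient finite-horizon learners. The last two results are purely computational, since polynomially many samples suffice when time is unlimited.

## 2 Problem Setup

We consider an MDP $\mathcal M$ with $S$ states, transitions $p(\cdot|s,\boldsymbol a)$, deterministic rewards $r(s,\boldsymbol a)\in[-1,1]$ and discount factor $\gamma\in(0,1)$. In the finite-horizon version, $\gamma=1$ and the model may depend on the step $h\le H$. We write $V_{\max}$ for $1/(1-\gamma)$ or $H$, respectively.

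A *generative model* answers a query $(s,\boldsymbol a)$ with the reward and a sampled next state. A policy $\pi$ is *$\varepsilon$-optimal* if $V^*-V^\pi\le\varepsilon$ at every initial state. Algorithms output a sampler for a Markov policy, stationary in the discounted case, and time bounds also apply to this sampler. In upper bounds, arithmetic operations and Gaussian draws have unit cost.

### 2.1 Additive Optimal Q-Functions

The action space is $\mathcal A=\{0,\dots,k-1\}^D$ with $k\ge2$. Smaller sub-action spaces can be padded by repeating a level. We call $\mathcal M$ *additive* if $Q^*$ has the form (1). The rewards, the transitions and the Q-functions of other policies need not decompose.

### 2.2 The Width of an MDP

**Definition 1.** The *width* of $\mathcal M$ is
$$w(\mathcal M)=\max_s\ \sup_g\ \mathbb E\max_{\boldsymbol a}\langle p(\cdot|s,\boldsymbol a),g\rangle,$$
where $g$ ranges over centered Gaussian vectors in $\mathbb R^S$ whose coordinates have variance at most 1. With a finite horizon, we also maximize over steps.

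In words, we assign random values to the next states and ask how much the choice of action can gain. Section 3.4 relates the width to total variation and KL divergence.

**Definition 2.** Let
$$c_k=\sup_Y\frac{\mathbb E\max_jY_j}{\mathbb E\max_jG_j},$$
where $Y$ ranges over centered, finitely supported random vectors in $\mathbb R^k$ for which the denominator is positive, and $G$ is the centered Gaussian vector with the covariance of $Y$. Given a width bound $w$, set
$$\lambda=1+\tfrac12c_kw .$$

We have $c_2=\sqrt{\pi/2}$ and $c_k\le\sqrt{2\pi k}$ (Appendix B.1). For binary sub-actions, therefore, $\lambda=1+\sqrt{\pi/8}\,w$.

## 3 Theoretical Analyses

We first give a sufficient condition for efficient learning and then show that it cannot be relaxed. We next turn to finite horizons, and finally discuss how the width can be bounded. All proofs are in Appendix B.

### 3.1 A Sufficient Condition for Polynomial Time

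**Theorem 1.** *Suppose $\gamma\lambda<1$. Given $\lambda$ and a generative model of an additive MDP of width at most $w$, one can compute an $\varepsilon$-optimal policy with probability $1-\delta$ in time*
$$\mathrm{poly}\big(S,\,D,\,k,\,1/(1-\gamma\lambda),\,1/\varepsilon,\,\log(1/\delta)\big).$$

The main step turns a rough value estimate into a good action, with a loss that does not depend on $D$.

**Lemma 2.** *Let $\mathcal M$ be additive with width at most $w$. Suppose we are given a state $s$, numbers $\eta,\delta\in(0,1)$ and $b>0$, and a vector $\hat V$ with $\gamma\|V^*-\hat V\|_\infty\le b$. (With a finite horizon, $\hat V$ estimates the value at the next step.) With probability $1-\delta$, one can find a product distribution $u$ on $\mathcal A$ such that*
$$V^*(s)-\mathbb E_{\boldsymbol a\sim u}Q^*(s,\boldsymbol a)\le(c_kw+4\eta)\,b .$$
*This takes $\mathrm{poly}(S,D,k,1/\eta,\log(1/\delta))\cdot(1+\gamma^2V_{\max}^2/b^2)$ samples and operations.*

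The procedure fits the additive Q-function jointly with a correction to $\hat V$. Because $Q^*$ is additive, any non-additivity in the backup of $\hat V$ carries information about the error in $\hat V$. A semidefinite relaxation selects the actions to query, and its dual supplies the regression weights. The next example shows what can happen without the correction.

**Example 1 (Majority dynamics).** Let $k=2$, let $D$ be odd, and set all rewards to zero. The process stays at $s$ if most sub-actions equal 1. Otherwise it moves to an absorbing state with probability $\tau$. Then $Q^*=0$ is additive, and the width is $\sqrt{2/\pi}\,\tau$ by Proposition 6.

Run fitted Q-iteration with the class (1), uniformly random actions and unlimited data. Start from a positive value at $s$ and zero at the absorbing state. The linear Fourier coefficients of majority sum to $\mathbb E|\sum_d\epsilon_d|\ge\sqrt{D/2}$, where the $\epsilon_d$ are uniform signs. Each iteration therefore multiplies the value at $s$ by at least $\gamma(1-\tau/2+\tau\sqrt{D/8})$. For any fixed $\gamma,\tau>0$, the iterates diverge when $D$ is large. ◁

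### 3.2 The Condition Cannot Be Relaxed

**Theorem 3.** *Fix $k\ge2$, $w>0$ and a rational $\gamma\in(0,1)$ with $\gamma\lambda>1$. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm running in time $\mathrm{poly}(S,D)$ finds a $\frac12$-optimal policy with probability $\frac23$ in every additive MDP of width at most $w$. This holds even if each query returns the reward and the entire vector $p(\cdot|s,\boldsymbol a)$ exactly.*

The critical discount factor is thus $2/(2+c_kw)$. Sample complexity has no such threshold. The following statement is essentially a special case of the linear $Q^*/V^*$ result of Du et al. [2], and we include a short proof for our setting.

**Proposition 4.** *With a generative model and unlimited computation, $\mathrm{poly}(S,D,k,V_{\max},1/\varepsilon,\log(1/\delta))$ samples suffice to find an $\varepsilon$-optimal policy with probability $1-\delta$ in every additive MDP, discounted or finite-horizon.*

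### 3.3 How Many Samples Does an Efficient Learner Need?

With a finite horizon, additional samples can substitute for computation. The same number $\lambda$ determines how many are needed.

**Theorem 5.** *Consider additive MDPs of horizon $H$ and width at most $w$, accessed through a generative model.*

*(a) Given $\lambda$ and $\varepsilon\le1$, one can find an $\varepsilon$-optimal policy with probability $1-\delta$ using $\mathrm{poly}(S,D,k,H,\log(1/\delta))\cdot\lambda^{2H}/\varepsilon^2$ samples and operations.*

*(b) Fix $k\ge2$, $w>0$, $\lambda_0\in[1,\lambda)$ and $C>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm finds a $\frac12$-optimal policy with probability $\frac23$, for all $S,D,H$, using at most $(SDH)^C\lambda_0^{2H}$ samples and $(SD)^C2^{CH}$ time.*

### 3.4 Practical Considerations: When Is the Width Small?

**Proposition 6.** *(a) Let $\tau$ be the largest total variation distance between the next-state distributions of two actions at a common state. Then*
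$$\sqrt{2/\pi}\,\tau\le w(\mathcal M)\le2\tau\sqrt{2\ln S}.$$
*The first inequality is an equality if each state has at most two distinct next-state distributions.*

*(b) Suppose that at a state $s$ we have $p(\cdot|s,\boldsymbol a)=(1-\rho)p_0+\rho\,p_{\boldsymbol a}$, where $\mathrm{KL}(p_{\boldsymbol a}\|\bar p)\le\kappa$ for all $\boldsymbol a$ and some distribution $\bar p$. Then $s$ contributes at most $\rho\sqrt{2\kappa}$ to the width.*

Theorem 1 therefore covers problems in which one decision changes the dynamics only slightly, as may happen when decisions are frequent. The immediate reward may depend strongly on the action. For a finite horizon and fixed $k$, Theorem 5(a) is polynomial whenever $wH=O(\log(SDH))$. These conditions are restrictive for long horizons. Theorems 3 and 5(b) show that better worst-case rates require structure beyond additivity and width.

## 4 Related Work

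Additive value decompositions are widely used in multi-agent RL [6]. Tang et al. [1] and Chen and Peng [7] studied when such decompositions are exact. Wang et al. [8] showed that fitted Q-iteration with a linear factorization can diverge, and Example 1 is an instance of that phenomenon. In contrast, we assume exactness and ask what any efficient algorithm can achieve.

Under linear realizability, there are exponential sample lower bounds for planning [9] and for offline RL [10]. Kane et al. [4, 5] established computational–statistical gaps with linear $Q^*$ and $V^*$. The use of a terminal signal too weak to detect, in Theorem 5(b), follows [4, 9]. On the positive side, Tkachuk et al. [3] plan efficiently in combinatorial action spaces under all-policy realizability. Fan [11] gives an algorithm under linear Bellman completeness whose time is polynomial in the number of actions, which here is $k^D$. Our results use only the realizability of $Q^*$ in the fixed class (1), and the algorithm and the lower bound meet at the same constant.

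Several of our tools come from other areas. Gaussian rounding of semidefinite relaxations appears in [12, 13], and estimators designed by semidefinite programming appear in [14]. The function $\Phi$ below is the cross-moment bound of discrete choice theory [15]. The determinant potential is standard for linear bandits [16], and Proposition 6(b) uses the argument of Russo and Zou [17]. The label cover subspace and its decoding (Step 2 of Appendix B.4) are due to Guruswami et al. [18], in the form given by Briët, Regev and Saket [19]. Our contributions are Lemma 2, the conversion of that subspace into transitions of small width, and the loop in Appendix B.5, which loses nothing in the threshold.

## 5 Conclusion

For tabular MDPs with an additive $Q^*$ and a generative model, we showed that $\lambda=1+c_kw/2$ governs efficient learning. Assuming $\mathsf{NP}\ne\mathsf{RP}$, it gives both the critical discount factor $1/\lambda$ and the finite-horizon growth rate $\lambda^2$. Zero bias always permits polynomial sample complexity. In the worst case, whether an efficient algorithm can attain it depends on how strongly actions influence the dynamics.

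## A Additional Discussion

**Limitations.** Our algorithm chooses its own queries, so its guarantee does not transfer to a fixed observational dataset. It assumes exact additivity, and we have not optimized the polynomial factors. The lower bounds are worst-case statements, and the hard instances are not claimed to satisfy the abstraction conditions of [1]. The boundary case $\gamma\lambda=1$ remains open, and we give a closed form for $c_k$ only when $k=2$.

## B Detailed Theoretical Analyses

### B.1 The Constant $c_k$

Let $e_0=0\in\mathbb R^{k-1}$, let $e_1,\dots,e_{k-1}$ be the standard basis, and put $\operatorname{mx}(y)=\max_j\langle e_j,y\rangle$. In Definition 2, subtracting one coordinate from all coordinates changes neither expectation. Hence
$$c_k=\sup_Y\ \mathbb E\operatorname{mx}(Y)/\mathbb E\operatorname{mx}(G),$$
where $Y\in\mathbb R^{k-1}$ is nonzero, centered and finitely supported.

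If $\sigma^2$ is the largest coordinate variance, then $\mathbb E\operatorname{mx}(G)\ge\sigma/\sqrt{2\pi}$ and $\mathbb E\operatorname{mx}(Y)\le\sigma\sqrt k$. This gives $c_k\le\sqrt{2\pi k}$. For $k=2$, the denominator equals $\sigma/\sqrt{2\pi}$. The numerator is $\mathbb E|Y|/2\le\sigma/2$, with equality for a uniform sign. So $c_2=\sqrt{\pi/2}$.

For a distribution $u$ on $\{0,\dots,k-1\}$, let $\bar u$ and $C(u)$ be the mean and covariance of $e_j$ when $j\sim u$. For $B\succ0$ and $X\succeq0$, define
$$\Psi(B)=\max_u\operatorname{tr}(B^{-1}C(u)),\qquad\Phi(X)=\inf_{B\succ0}\tfrac12\big(\Psi(B)+\operatorname{tr}(BX)\big).$$
The function $\Psi$ is convex and $\Phi$ is concave.

**Lemma 7.** *If $G\sim N(0,X)$, then $\Phi(X)\le c_k\,\mathbb E\operatorname{mx}(G)$.*

*Proof.* We use the variational formula for fidelity [20]: for $C,X\succeq0$,
$$\inf_{B\succ0}\tfrac12\big(\operatorname{tr}(B^{-1}C)+\operatorname{tr}(BX)\big)=\|C^{1/2}X^{1/2}\|_*,$$
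where $\|\cdot\|_*$ is the nuclear norm. The quantity $\operatorname{tr}(B^{-1}C(u))$ is convex in $B$ and concave in $u$. By Sion's minimax theorem, $\Phi(X)=\|C^{1/2}X^{1/2}\|_*$ for some $C=C(u)$.

Choose an orthogonal $O$ with $\operatorname{tr}(OC^{1/2}X^{1/2})=\Phi(X)$. Let $Y=X^{1/2}O(C^{1/2})^+(e_j-\bar u)$ with $j\sim u$, where $+$ denotes the pseudoinverse. Then $Y$ is centered, $\operatorname{Cov}Y\preceq X$, and
$$\mathbb E\operatorname{mx}(Y)\ge\mathbb E\langle e_j,Y\rangle=\mathbb E\langle e_j-\bar u,Y\rangle=\Phi(X).$$
Now apply the definition of $c_k$. By Jensen's inequality, increasing the Gaussian covariance from $\operatorname{Cov}Y$ to $X$ cannot decrease $\mathbb E\operatorname{mx}$. ∎

### B.2 Proof of Lemma 2

Write $Q^*(s,\boldsymbol a)=q_0+\sum_d\langle e_{a_d},q_d\rangle$ with $q_d\in\mathbb R^{k-1}$, and let $x=\gamma(V^*-\hat V)$. The unknown parameter is
$$\theta^*=(q_0,q_1,\dots,q_D,x)\in\mathbb R^n,\qquad n=1+D(k-1)+S.$$
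We write the blocks of a general vector as $z=(z_0,z_1,\dots,z_D,z_x)$, and index the coordinates of $z_x$ by states $s'$.

To *probe* an action $\boldsymbol a$, draw $N$ next states with empirical distribution $\hat p$, and record
$$\psi=(1,e_{a_1},\dots,e_{a_D},-\hat p),\qquad y=r(s,\boldsymbol a)+\gamma\langle\hat p,\hat V\rangle.$$
The Bellman equation gives
$$\langle\psi,\theta^*\rangle-y=\gamma\langle p(\cdot|s,\boldsymbol a)-\hat p,V^*\rangle.\tag{2}$$
The probes made so far define a matrix $\Lambda$ by $\|z\|_\Lambda^2=z^\top\Lambda z=\|z_x\|_2^2+\sum\langle\psi,z\rangle^2$.

**Step 1: Initial probes.** Probe the $1+D(k-1)$ actions with at most one nonzero entry, and call the resulting matrix $\Lambda_1$. Every coordinate of $z$ is then at most $4\|z\|_{\Lambda_1}$ in magnitude, so $\Lambda_1\succeq I/(16n)$.

The first $D+1$ blocks of any probe vector $\psi$ are a linear combination of those of the initial probes, with coefficients of $\ell_1$-norm at most $2D-1$. The remainder lies in the last block and has $\ell_1$-norm at most $2D$. By Cauchy–Schwarz,
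$$\|\psi\|^2_{\Lambda_1^{-1}}\le8D^2.\tag{3}$$

**Step 2: Two convex programs.** Let $\beta=\eta/(S+1)$. Writing $X_d$ for the $d$-th diagonal block of $X$, define
$$\operatorname{val}(\Lambda)=\max\Big\{\sum_{d=1}^D\Phi(X_d)-\tfrac\beta2\operatorname{tr}(\Lambda X):\ X\succeq0,\ X_{s's'}\le1\text{ for all }s'\Big\}.\tag{4}$$
This equals the infimum of $\frac12\big(\sum_d\Psi(B_d)+\sum_{s'}\mu_{s'}\big)$ over $B_d\succ0$ and $\mu\ge0$ subject to
$$\sum_dz_d^\top B_dz_d\le\sum_{s'}\mu_{s'}z_{s'}^2+\beta\|z\|_\Lambda^2\quad\text{for all }z.\tag{5}$$
Indeed, (5) is a linear matrix inequality that holds strictly for small $B_d$. Its Lagrangian dual with multiplier $X/2$ is (4), so Slater's theorem applies.

The ellipsoid method finds feasible $\eta$-optimal solutions of both programs in polynomial time. To see this, note that $\Phi(X)\le\sqrt{\operatorname{tr}X}$ and $\Psi(B)\ge\operatorname{tr}(B^{-1})/k^2$, and that $I/(16n)\preceq\Lambda\preceq\mathrm{poly}\cdot I$ throughout. Both programs can therefore be restricted to convex sets of polynomial radius that contain a ball of inverse-polynomial radius, and on which the objectives are polynomially bounded.

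**Step 3: Adaptive probes.** For $t=1,\dots,T$, compute an $\eta$-optimal $X$ for $\operatorname{val}(\Lambda_t)$ and draw $z\sim N(0,X)$. Probe the action with $a_d\in\arg\max_j\langle e_j,z_d\rangle$, and let $\Lambda_{t+1}=\Lambda_t+\psi_t\psi_t^\top$.

Let $\mathbb E_t$ denote expectation given the earlier rounds, and put $\ell_t=\|\psi_t\|^2_{\Lambda_t^{-1}}$. The estimate $\hat p$ is unbiased given $z$, and $z_x$ is admissible in Definition 1. By Lemma 7,
$$\mathbb E_t\langle\psi_t,z\rangle=\sum_d\mathbb E_t\operatorname{mx}(z_d)-\mathbb E_t\langle p(\cdot|s,\boldsymbol a),z_x\rangle\ge\frac1{c_k}\sum_d\Phi(X_d)-w.$$
We also have $c_k\langle\psi_t,z\rangle\le\frac\beta2\|z\|_{\Lambda_t}^2+\frac{c_k^2}{2\beta}\ell_t$ and $\mathbb E_t\|z\|^2_{\Lambda_t}=\operatorname{tr}(\Lambda_tX)$. Combining these,
$$\operatorname{val}(\Lambda_t)\le c_kw+\eta+\frac{c_k^2}{2\beta}\mathbb E_t\ell_t.\tag{6}$$

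By (3), $\ell_t\le8D^2$, so $\ell_t\le9D^2\ln(1+\ell_t)$. Moreover,
$$\sum_t\ln(1+\ell_t)=\ln\det(\Lambda_1^{-1}\Lambda_{T+1})\le n\ln(1+8D^2T).$$
By Azuma's inequality, with probability $1-\delta/2$,
$$\sum_t\mathbb E_t\ell_t\le9D^2n\ln(1+8D^2T)+8D^2\sqrt{T\ln(2/\delta)}.$$
Choose $T=\mathrm{poly}(S,D,k,1/\eta,\log(1/\delta))$ so that the right side is at most $\beta\eta T/(\pi k)$. Since $\operatorname{val}(\Lambda_t)$ is nonincreasing in $t$, averaging (6) gives $\operatorname{val}(\Lambda_{T+1})\le c_kw+2\eta$. We can thus compute $B_d$ and $\mu$ that satisfy (5) for $\Lambda_{T+1}$, with
$$\tfrac12\Big(\sum_d\Psi(B_d)+\sum_{s'}\mu_{s'}\Big)\le c_kw+3\eta.\tag{7}$$

**Step 4: Regression.** Let $\hat\theta$, with blocks $\hat q_d$, minimize
$$\mathcal L(z)=\sum_{s'}\mu_{s'}z_{s'}^2+\beta\Big(\|z_x\|_2^2+\sum_{\text{probes}}(\langle\psi,z\rangle-y)^2\Big).$$
There are $T'=T+1+D(k-1)$ probes. Take $N=\lceil2T'\gamma^2V_{\max}^2b^{-2}\ln(4T'/\delta)\rceil$. By Hoeffding's inequality, with probability $1-\delta/2$, every residual (2) is at most $b/\sqrt{T'}$ in magnitude. Then $\mathcal L(\theta^*)\le b^2(\sum\mu_{s'}+\eta)$.

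Since $\mathcal L$ is a quadratic with minimizer $\hat\theta$, the difference $\mathcal L(\theta^*)-\mathcal L(\hat\theta)$ equals the right side of (5) at $z=\theta^*-\hat\theta$. As $\mathcal L\ge0$, we obtain
$$\sum_d\|q_d-\hat q_d\|_{B_d}^2\le b^2\Big(\sum_{s'}\mu_{s'}+\eta\Big).\tag{8}$$

**Step 5: Choosing the action.** Let $u_d$ maximize the concave quadratic function $\langle\bar u,\hat q_d\rangle+\frac b2\operatorname{tr}(B_d^{-1}C(u))$ over distributions $u$ on the levels. Its derivative at $u_d$ toward any level $j$ is nonpositive:
$$\langle e_j-\bar u_d,\hat q_d\rangle+\tfrac b2\Big(\|e_j-\bar u_d\|^2_{B_d^{-1}}-\operatorname{tr}(B_d^{-1}C(u_d))\Big)\le0.$$
Adding $\langle e_j-\bar u_d,q_d-\hat q_d\rangle\le\frac b2\|e_j-\bar u_d\|^2_{B_d^{-1}}+\frac1{2b}\|q_d-\hat q_d\|^2_{B_d}$ and maximizing over $j$ gives
$$\operatorname{mx}(q_d)-\langle\bar u_d,q_d\rangle\le\tfrac b2\Psi(B_d)+\tfrac1{2b}\|q_d-\hat q_d\|^2_{B_d}.$$
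For $u=\bigotimes_du_d$, the left sides sum to $V^*(s)-\mathbb E_uQ^*(s,\boldsymbol a)$. By (7) and (8), the right sides sum to at most $(c_kw+4\eta)b$. ∎

### B.3 Proofs of Theorems 1 and 5(a)

Suppose a policy $\pi$ satisfies $0\le V^*-V^\pi\le\Delta$. Estimate $V^\pi$ at every state to within $\eta\Delta$ by rollouts, truncated in the discounted case. Add $\Delta/2$ to obtain $\hat V$. Then $\|V^*-\hat V\|_\infty\le(\frac12+\eta)\Delta$. For $\eta\le\frac14$, Lemma 2 gives at each state an action distribution whose one-step loss is at most
$$\gamma(c_kw+4\eta)(\tfrac12+\eta)\Delta\le\gamma(\lambda-1+3\eta\lambda)\Delta.\tag{9}$$
In both proofs, we divide the failure probability equally among the estimates and the calls to the lemma.

*Proof of Theorem 1.* Let $\xi=1-\gamma\lambda$ and $\eta=\xi/6$. Then (9) is at most $(1-\gamma-\xi/2)\Delta$. Let $\pi'$ play the new distributions. Summing the discounted one-step losses gives
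$$V^*-V^{\pi'}\le\frac{1-\gamma-\xi/2}{1-\gamma}\,\Delta\le(1-\xi/2)\Delta.$$
Start from any policy and $\Delta=2V_{\max}$, and repeat until $\Delta\le\varepsilon$. This takes $O(\xi^{-1}\log(2V_{\max}/\varepsilon))$ rounds. Each takes polynomial time, because $\Delta>\varepsilon$ and $V_{\max}\le1/\xi$. ∎

*Proof of Theorem 5(a).* Let $\eta=1/(4H)$ and $\Delta_h=\varepsilon\,(\lambda(1+1/H))^{-(h-1)}$. We build $\pi$ backward while maintaining $V_h^*-V_h^\pi\le\Delta_h$, which is trivial at $h=H+1$. By (9) with $\gamma=1$,
$$V_h^*-V_h^\pi\le\Delta_{h+1}+(\lambda-1+3\eta\lambda)\Delta_{h+1}\le\Delta_h.$$
Every $\Delta_h$ is at least $\varepsilon/(e\lambda^H)$. Each estimate and each call to Lemma 2 therefore costs a polynomial times $\lambda^{2H}/\varepsilon^2$. ∎

### B.4 Transitions That Hide a Good Action

**Lemma 8.** *Fix $k\ge2$, $w>0$ and $\lambda_0\in[1,\lambda)$. There are a rational $\lambda_1>\lambda_0$ and a polynomial-time reduction that maps a SAT instance to the following objects:*

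- *an action space $\mathcal A=\{0,\dots,k-1\}^D$;*
- *a set $\mathcal T$ of tests, with a distinguished element $\top$;*
- *a set $\mathcal E\subseteq\mathcal A$, and a distribution $\nu_{\boldsymbol a}$ on $\mathcal T$ for each action.*

*Both $D$ and $|\mathcal T|$ are polynomially bounded. Given $\boldsymbol a$, one can compute $\nu_{\boldsymbol a}$ and decide whether $\boldsymbol a\in\mathcal E$ in polynomial time. The family $(\nu_{\boldsymbol a})$ has width at most $w$. Furthermore:*

*(No) If the instance is unsatisfiable, then $\mathcal E=\emptyset$.*

*(Yes) If it is satisfiable, there are $\chi\in\{0,1\}^{\mathcal T}$ with $\chi(\top)=1$ and an additive $F:\mathcal A\to\mathbb R$ with $\max F=\lambda_1$, such that $F(\boldsymbol a)-\langle\nu_{\boldsymbol a},\chi\rangle$ vanishes outside $\mathcal E$ and has magnitude at most $\lambda_1$ everywhere.*

***Background on Smooth Label Cover.*** An instance is a regular graph $(\mathcal V,E)$ with a map $\pi_{ev}:[R]\to[R']$ for each edge $e$ and endpoint $v$. A labeling satisfies an edge if the labels of its endpoints have the same image.

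We use the following theorem ([18]; see [19, Theorem 2.1]). For all $\zeta,\iota>0$ there are constants $R,R'$, and a constant $P$ depending only on $\zeta$, such that it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of edges. The instances have three further properties:

1. For each $v$ and $i\ne i'$, at most an $\iota$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.
2. Every fiber $\pi_{ev}^{-1}(j)$ has size at most $P$.
3. Any $\delta_0$ fraction of the vertices spans at least a $\delta_0^2/2$ fraction of the edges.

*Proof of Lemma 8.*

**Step 1: Setup.** Choose a centered, finitely supported $Y\in\mathbb R^{k-1}$ whose ratio $c=\mathbb E\operatorname{mx}(Y)/\mathbb E\operatorname{mx}(G)$ is close to $c_k$. By continuity, we may take $Y$ to be a rational-valued function of a uniform element of a finite set $\Omega$. Replacing $Y$ by $-Y$ if this increases the ratio, and rescaling, we may assume
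$$\mathbb E\operatorname{mx}(-Y)\le\mathbb E\operatorname{mx}(Y)=1.$$
For $\alpha\in\mathbb R^R$, let $f(\alpha)=\mathbb E\operatorname{mx}(\sum_i\alpha(i)Y(o_i))$, with $o$ uniform in $\Omega^R$. Then $f(\alpha)\le C_Y\|\alpha\|_2$, where $C_Y^2=\mathbb E\|Y\|_2^2$.

Take $t$ large and $\xi\in(0,\frac14]$ small. Put $L=\lceil2/\Pr(|N(0,1)|\ge t)\rceil$ and $M=L/\xi$. Let $y$ be uniform in $\{\pm1\}^R$. By the Lindeberg central limit theorem and bounded second moments, there is a $\sigma>0$, independent of $R$, such that $\|\alpha\|_\infty\le\sigma\|\alpha\|_2$ implies
$$\Pr\big(|\langle\alpha,y\rangle|\ge t\|\alpha\|_2\big)\ge1/L,\qquad f(\alpha)\le(1/c+\xi)\|\alpha\|_2.\tag{10}$$
Set $\beta_0=\sigma\xi$, $\delta_0=\xi/M$ and $\zeta=\delta_0^2\beta_0^4/(64M^4)$, which determines $P$. Then set $N_0=16P^2M^2/\beta_0^2$ and $\iota=\delta_0^2/(4N_0^2)$.

Reduce SAT to Smooth Label Cover with these parameters. Let $U$ be the linear space of families $\boldsymbol\alpha=(\alpha_v)_{v\in\mathcal V}$, with $\alpha_v\in\mathbb R^R$, such that
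$$\sum_{i\in\pi_{eu}^{-1}(j)}\alpha_u(i)=\sum_{i\in\pi_{ev}^{-1}(j)}\alpha_v(i)\qquad\text{for all edges }e=\{u,v\}\text{ and }j\in[R'].\tag{11}$$
Let $Z=\mathcal V\times\{\pm1\}^R$ carry the uniform distribution. Let $\mathcal B$ be the polytope of functions $\varphi:Z\to[-L,L]$ with $\mathbb E|\varphi|\le1$, and write $\varphi[\boldsymbol\alpha]=\mathbb E_{v,y}\,\varphi(v,y)\langle\alpha_v,y\rangle$.

**Step 2: Few peaked vertices in the No case.** Fix $\boldsymbol\alpha\in U$ and put $s_v=\|\alpha_v\|_2$. Call $v$ *peaked* if $s_v\le M$ and $\|\alpha_v\|_\infty\ge\beta_0$. We claim that less than a $\delta_0$ fraction of the vertices are peaked.

Suppose otherwise. For peaked $v$, the set $N_v=\{i:|\alpha_v(i)|\ge\beta_0/(4P)\}$ has size at most $N_0$. By properties 1 and 3 and regularity, at least a fraction $\delta_0^2/2-\iota N_0^2=\delta_0^2/4$ of the edges $e=\{u,v\}$ have both endpoints peaked, with $\pi_{eu}$ injective on $N_u$ and $\pi_{ev}$ injective on $N_v$.

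On such an edge, choose $i$ with $|\alpha_u(i)|\ge\beta_0$ and let $j=\pi_{eu}(i)$. The other labels in this fiber contribute at most $\beta_0/4$, so the sums in (11) have magnitude at least $3\beta_0/4$. The fiber at $v$ contains at most one element of $N_v$, and its other labels again contribute at most $\beta_0/4$. It therefore contains a label $i'$ with $|\alpha_v(i')|\ge\beta_0/2$.

Label each peaked $v$ uniformly at random from $\{i:|\alpha_v(i)|\ge\beta_0/2\}$, a set of size at most $4M^2/\beta_0^2$. Each edge above is satisfied with probability at least $\beta_0^4/(16M^4)$. The expected satisfied fraction is at least $\zeta$, a contradiction.

**Step 3: A domination inequality in the No case.** Let $K$ be a positive rational with
$$K\le\min\Big\{\frac L{4C_Y},\ \frac{(1-\xi)t}{1/c+\xi+4\xi C_Y}\Big\}.\tag{12}$$
We claim that
$$\max_{\varphi\in\mathcal B}\varphi[\boldsymbol\alpha]\ge K\,\mathbb E_vf(\alpha_v)\qquad\text{for all }\boldsymbol\alpha\in U.\tag{13}$$
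By homogeneity, assume $\mathbb E_vs_v=1$. Call $v$ *heavy* if $s_v>M$. Call it *spread* if $\xi\le s_v\le M$ and it is not peaked, in which case (10) applies to $\alpha_v$. Let $m_1$ and $m_2$ be the contributions of the heavy and the spread vertices to $\mathbb E_vs_v$.

By Step 2, the remaining vertices contribute at most $\delta_0M+\xi=2\xi$. Thus $m_1+m_2\ge\frac12$, and that contribution is at most $4\xi(m_1+m_2)$. It follows that
$$\mathbb E_vf(\alpha_v)\le2C_Ym_1+(1/c+\xi+4\xi C_Y)m_2.$$

Define $\varphi(v,y)$ to have the sign of $\langle\alpha_v,y\rangle$. Its magnitude is $L$ at heavy vertices. At a spread vertex, its magnitude is $1-\xi$ times the indicator of $\{|\langle\alpha_v,y\rangle|\ge ts_v\}$, divided by the probability of that event. Elsewhere it is zero. At most a $1/M$ fraction of the vertices are heavy, so $\mathbb E|\varphi|\le L/M+1-\xi=1$. By (10), $|\varphi|\le L$, so $\varphi\in\mathcal B$.

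Khintchine's inequality gives $\mathbb E_y|\langle\alpha_v,y\rangle|\ge s_v/2$. Hence $\varphi[\boldsymbol\alpha]\ge Lm_1/2+(1-\xi)tm_2$, and (13) follows from (12).

**Step 4: Actions and tests.** Use one sub-action for each $(v,o)\in\mathcal V\times\Omega^R$. Each action defines a linear functional
$$\ell_{\boldsymbol a}(\boldsymbol\alpha)=\mathbb E_{v,o}\Big\langle e_{a_{v,o}},\sum_i\alpha_v(i)Y(o_i)\Big\rangle.$$
This is additive in $\boldsymbol a$, and its maximum over $\boldsymbol a$ is $\mathbb E_vf(\alpha_v)$.

Given $\boldsymbol a$, use linear programming to look for $\varphi_{\boldsymbol a}\in\mathcal B$ with $\varphi_{\boldsymbol a}[\cdot]=K\ell_{\boldsymbol a}(\cdot)$ on $U$. Let $\mathcal E$ be the set of actions for which none exists, and put $\varphi_{\boldsymbol a}=0$ for those actions. In the No case, (13) says that $K\ell_{\boldsymbol a}$ is dominated on $U$ by the support function of the compact convex set $\{\varphi[\cdot]:\varphi\in\mathcal B\}$. By the separation theorem it belongs to that set, so $\mathcal E=\emptyset$.

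Let $\mathcal T=\{\top\}\cup(Z\times\{\pm1\})$. For a positive rational $\rho\le\min\{1,w/\sqrt{2\ln(2L+1)}\}$, set
$$\nu_{\boldsymbol a}(\top)=1-\rho,\qquad\nu_{\boldsymbol a}(v,y,\epsilon)=\rho\,\frac{2(\epsilon\varphi_{\boldsymbol a}(v,y))_++1-\mathbb E|\varphi_{\boldsymbol a}|}{2|Z|}.$$
Conditioned on avoiding $\top$, this has density at most $2L+1$ with respect to the uniform distribution. By Proposition 6(b), the width is at most $w$.

**Step 5: The Yes case.** Let $i(v)$ be a satisfying labeling, and let $\alpha_v^*$ be the standard basis vector of $\mathbb R^R$ at $i(v)$. Then $\boldsymbol\alpha^*\in U$. Our normalization of $Y$ gives $\max_{\boldsymbol a}\ell_{\boldsymbol a}(\boldsymbol\alpha^*)=1$ and $|\ell_{\boldsymbol a}(\boldsymbol\alpha^*)|\le1$. Put $\chi(\top)=1$ and
$$\chi(v,y,\epsilon)=\frac{1+\epsilon y_{i(v)}}2,\qquad F(\boldsymbol a)=1-\frac\rho2+\frac{\rho K}2\ell_{\boldsymbol a}(\boldsymbol\alpha^*),\qquad\lambda_1=1+\frac{\rho(K-1)}2.$$
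Then $\max F=\lambda_1$ and $\langle\nu_{\boldsymbol a},\chi\rangle=1-\frac\rho2+\frac\rho2\varphi_{\boldsymbol a}[\boldsymbol\alpha^*]$. This equals $F(\boldsymbol a)$ outside $\mathcal E$. On $\mathcal E$, the two differ by at most $\rho K/2\le\lambda_1$.

It remains to choose the constants. As $t\to\infty$, we have $\sqrt{2\ln(2L+1)}/t\to1$, and the second term in (12) becomes the smaller one. Take $K$ and $\rho$ close to their upper bounds. As $t\to\infty$ and $\xi\to0$, we get $\rho\to0$ and $\rho K\to cw$, so $\lambda_1\to1+cw/2$. Since $c$ can be arbitrarily close to $c_k$, we can arrange $\lambda_1>\lambda_0$. ∎

### B.5 Proofs of Theorems 3 and 5(b)

Lemma 8 shows that next-state values in $\{0,1\}$ can be consistent with an additive Q-function whose maximum is $\lambda_1>1$. To repeat this gain, the output of one step must supply the inputs of another. We achieve this with conjunctions of tests. Closing the resulting loop of length $J$ costs a factor of order $J$, which the exponential gain absorbs.

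*Proof of Theorem 3.* Apply Lemma 8 with $\lambda_0=1/\gamma$, so that $\gamma\lambda_1>1$. Let $v_j=(\gamma\lambda_1)^{-(j-1)}$. Choose a constant $J\ge2$ such that $\rho'=Jv_J/\gamma\le\min\{1,w\}$.

The states are the tuples $I\in\mathcal T^j$ for $1\le j\le J$, together with an absorbing state $\bot$ of reward zero. Their number is polynomial. In the Yes case, let $\chi(I)$ be the product of $\chi$ over the entries of $I$, and define the MDP as follows.

- *Tuples of length $j<J$.* Action $\boldsymbol a$ appends a test drawn from $\nu_{\boldsymbol a}$. The reward is $\gamma v_{j+1}\chi(I)\big(F(\boldsymbol a)-\langle\nu_{\boldsymbol a},\chi\rangle\big)$.
- *Tuples of length $J$.* If $a_1=0$, the reward is 0 and the next state is $\bot$. If $a_1\ne0$, the reward is $-(J-1)v_J$. The next state is then a uniformly chosen entry of $I$, viewed as a tuple of length one, with probability $\rho'$, and is $\bot$ otherwise.

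All rewards lie in $[-1,1]$. The width is at most $w$ by Lemma 8 and Proposition 6(a).

Consider $V(I)=v_j\chi(I)$ for tuples of length $j$, with $V(\bot)=0$. Its Bellman backup is
$$Q(I,\boldsymbol a)=\begin{cases}\gamma v_{j+1}\,\chi(I)\,F(\boldsymbol a),&j<J,\\[2pt] \mathbb 1[a_1\ne0]\;v_J\Big(\sum_{i=1}^J\chi(I_i)-(J-1)\Big),&j=J.\end{cases}$$
In both cases $Q$ is additive and $\max_{\boldsymbol a}Q(I,\boldsymbol a)=V(I)$. Hence $Q=Q^*$, the MDP is additive, and $V^*(\top)=1$.

Only actions in $\mathcal E$ earn positive reward, so $V^\pi(\top)\le\max_s\pi(\mathcal E|s)/(1-\gamma)$. A $\frac12$-optimal policy therefore plays an action in $\mathcal E$ with probability at least $(1-\gamma)/2$ at some state.

Suppose an algorithm as in the theorem exists. Every query with $\boldsymbol a\notin\mathcal E$ can be answered exactly without knowing $\chi$ or $F$. Run the algorithm up to its time bound, and accept if it queries an action in $\mathcal E$. Otherwise, sample its output policy $O(1/(1-\gamma))$ times at each state, and accept if some sample lies in $\mathcal E$.

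In the No case we never accept. In the Yes case the simulation is exact until we accept, so we accept with probability at least $\frac23\cdot0.99$. Hence SAT is in $\mathsf{RP}$. ∎

*Proof of Theorem 5(b).* Apply Lemma 8 to obtain $\lambda_1>\lambda_0$, and fix a rational $\rho'\in(0,\min\{1,w\}]$. Choose a constant $J$ such that $\Gamma=\lambda_1^{J-1}\rho'/J>\lambda_0^J$. Let $H=mJ+2$, and add two states $\oplus$ and $\ominus$ to the state space above.

At step $iJ+j$, for $0\le i<m$ and $1\le j\le J$, tuples of length $j$ follow the rules above with $\gamma=1$ and $v_j=\lambda_1^{-(j-1)}$, and with rewards multiplied by $\Gamma^{-i}$. At step $mJ+1$, a tuple $I$ of length one receives reward zero. Regardless of the action, it moves to $\oplus$ with probability $(1+\Gamma^{-m}\chi(I))/2$ and to $\ominus$ otherwise. At step $H$, these two states pay $+1$ and $-1$. Every other combination of step and state leads to $\bot$ with reward zero.

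We have $\rho'\Gamma^{-(i+1)}/J=\Gamma^{-i}v_J$. Backward induction with the previous calculation therefore gives $V^*_{iJ+j}(I)=\Gamma^{-i}v_j\chi(I)$ for tuples of length $j$, and shows that $Q^*$ is additive. The reward and width bounds still hold, and $V_1^*(\top)=1$.

Let $N=(SDH)^C\lambda_0^{2H}$ be the sample budget. Since $\Gamma>\lambda_0^J$ and $S$ does not depend on $m$, some $m=O(\log(SD))$ gives $N\Gamma^{-2m}\le1/50$. The time bound $(SD)^C2^{CH}$ is then polynomial.

The last step contributes at most $\Gamma^{-m}\le\frac14$ to the value of any policy. A $\frac12$-optimal policy must therefore play an action in $\mathcal E$ with probability at least $1/(4H)$ at some step and state. Run the previous reduction, now sampling the output policy $O(H)$ times per step and state, and simulating the transitions at step $mJ+1$ with fair coins.

Each replaced sample contributes at most $\Gamma^{-2m}$ to the KL divergence between the true and simulated transcripts. By the chain rule and Pinsker's inequality, their total variation distance is at most $\sqrt{N\Gamma^{-2m}/2}\le0.1$. We thus accept with probability at least $0.66-0.1>\frac12$ in the Yes case, and never in the No case. ∎

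### B.6 Proof of Proposition 4

With a finite horizon, regard the step as part of the state. Represent an additive $Q$ with $|Q|\le V_{\max}$ by a vector $\theta(Q)$ that lists its coefficients at each state, as in B.2, and the values $V_Q(s)=\max_{\boldsymbol a}Q(s,\boldsymbol a)$. This vector has dimension $n=S(2+D(k-1))$ and entries of magnitude at most $2V_{\max}$.

Sampling next states from $(s,\boldsymbol a)$ gives an empirical residual
$$Q(s,\boldsymbol a)-r(s,\boldsymbol a)-\gamma\langle\hat p,V_Q\rangle=\langle\psi,\theta(Q)\rangle-r(s,\boldsymbol a),\qquad\|\psi\|_2^2\le D+2.$$
Let $\varepsilon'=\varepsilon/(2SV_{\max})$ and $\beta=\varepsilon'^2/(128nV_{\max}^2)$. Choose a polynomially bounded $T$ with $2^T>(1+T(D+2)/\beta)^n$, and let $\zeta=\varepsilon'/(8\sqrt T)$.

In each round, choose $Q$ to maximize $\sum_sV_Q(s)$, subject to all stored residuals having magnitude at most $\zeta$. Probe its greedy policy $\pi$ at every state. If all new residuals have magnitude at most $\varepsilon'$, output $\pi$. Otherwise, store one violating probe.

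With polynomially many samples per probe, with probability $1-\delta$, all residuals of $Q^*$ and all new residuals of the current $Q$ are within $\zeta$ of their means for $T$ rounds. In particular, $Q^*$ remains feasible. On termination,
$$\sum_s(V^*-V^\pi)(s)\le\sum_s(V_Q-V^\pi)(s)\le SV_{\max}(\varepsilon'+\zeta)\le\varepsilon.$$
Every term on the left is nonnegative, so $\pi$ is $\varepsilon$-optimal.

In a round that does not terminate, let $z=\theta(Q)-\theta(Q^*)$ and $\Lambda=\beta I+\sum_{\text{stored}}\psi\psi^\top$. Then $\|z\|_\Lambda^2\le16\beta nV_{\max}^2+4T\zeta^2\le\varepsilon'^2/4$, while the violating probe has $|\langle\psi,z\rangle|\ge\varepsilon'/2$. So $\|\psi\|_{\Lambda^{-1}}\ge1$, and storing it at least doubles $\det\Lambda$. By the choice of $T$, this cannot happen $T$ times. ∎

### B.7 Proof of Proposition 6

(a) For two distributions $p$ and $p'$,
$$\mathbb E\max\{\langle p,g\rangle,\langle p',g\rangle\}=\tfrac12\mathbb E|\langle p-p',g\rangle|\le\sqrt{2/\pi}\;\mathrm{TV}(p,p').$$
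Equality holds when $g$ is a standard normal multiple of $\operatorname{sign}(p-p')$. This proves the lower bound and the equality case.

For the upper bound, subtract the distribution of one fixed action, which does not change the expectation. Then use $\langle p-p',g\rangle\le\tau(\max g-\min g)$ and $\mathbb E\max g\le\sqrt{2\ln S}$.

(b) The term involving $p_0$ has mean zero. For $t>0$, the Donsker–Varadhan inequality gives
$$t\langle p_{\boldsymbol a},g\rangle\le\kappa+\ln\sum_{s'}\bar p(s')e^{tg_{s'}}\quad\text{for every }\boldsymbol a.$$
By Jensen's inequality, $\mathbb E\max_{\boldsymbol a}\langle p_{\boldsymbol a},g\rangle\le\kappa/t+t/2$. Optimizing over $t$ and multiplying by $\rho$ completes the proof. ∎
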